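# Dissipative Control of General Linear Delay Systems: An Elementary Proof of the KSD-based Synthesis Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper gives a short proof of the theorem of Feng, Zheng, Wang and Xiao on memoryless dissipative state feedback for linear systems with finitely many constant pointwise delays and distributed delays with $\mathscr L^2$ kernels. Given a Kronecker-Seuret Decomposition (KSD) of the kernels and a quadratic supply rate that is nonpositive at zero disturbance, the theorem deduces dissipativity and global exponential stability from strict matrix inequalities. We retain the least-squares residual of the state history and obtain an exact identity for the dissipation of the Krasovskiĭ functional. Under the original hypotheses, this identity yields one scalar differential inequality from which both conclusions follow, with an explicit decay rate. The proof uses integration by parts, the Pythagorean identity and a Schur complement. It needs no Krasovskiĭ stability theorem and no spectral theory.**

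## I. Introduction

Pointwise and distributed delays (DDs) arise when the evolution of a system depends on its past. The state of a linear time-delay system (LTDS) is therefore a function, while a computable design condition can involve only finitely many numbers. A proof that such a condition is sufficient must account for the part of the state that these numbers do not describe.

The Krasovskiĭ functional (KF) approach usually removes that part with an integral inequality, such as the Bessel-Legendre inequality of [7]. See [8] for a recent application to dissipativity with pointwise delays. For DDs with arbitrary $\mathscr L^2$ kernels, Feng, Zheng, Wang and Xiao [1, Theorem 1] combined this approach with the KSD of [6]. They obtained matrix inequalities under which a static feedback makes the system dissipative and globally exponentially stable. Their proof is deferred to [2, Appendix C] and relies on least-squares integral inequalities and a separate stability criterion [2, Lemma 1].

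This scheme of proof is also used in the related papers [3], [4]. In the form given in [3], it has three stages:

1. The KF is differentiated, and an integral inequality is used to bound the functional and its derivative. Without disturbance this gives $\dot{\mathsf v}\le-\epsilon|\boldsymbol x(t)|^2$.
2. Asymptotic stability is deduced from a Krasovskiĭ theorem for equations that hold only almost everywhere. That theorem requires its own proof [5].
3. Exponential stability is deduced from asymptotic stability through the spectrum of the system [3, Lemma 1].

General results on exponential stability under pointwise dissipation [9] offer an alternative to the last two stages, but they too are separate stability theorems.

In this paper, we prove [1, Theorem 1] in full generality without stages 2 and 3, and without any stability theorem in their place. We carry out stage 1 with an equality. The supply rate minus the derivative of the KF is the sum of two quadratic forms: one in the finitely many coordinates used by the matrix inequalities, and one in the least-squares residual of the history. The hypotheses make both forms positive definite. Their sum therefore dominates a positive multiple of the KF, and an integrating factor finishes the proof. Our comparison is with the scheme outlined in [1], [2] and used in [3], [4]; we have not compared line by line with the appendix of [2].

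The functional and its differentiation are those of [2], [4]. The idea that strict matrix inequalities built on Bessel's inequality give decay in the full energy norm comes from Safi, Baudouin and Seuret [10]; see also [11], [12]. Those works use Legendre polynomials to study the stability of ODEs coupled with PDEs, and they are the closest in method. Our contribution is to reduce both conclusions of [1, Theorem 1] to a single identity, valid for any finite number of delays and arbitrary $\mathscr L^2$ kernels.

Section II describes the system and the KSD. Section III states and proves the theorem, then derives the convex conditions of [1, Theorem 2] and a converse statement. Section IV contains an example that can be checked by hand, and Section V concludes.

### *Notation*

The Euclidean norm and its induced matrix norm are written $|\cdot|$, the uniform norm $\|\cdot\|_\infty$, and the $\mathscr L^2$ norm $\|\cdot\|_2$. Functions in $\mathscr W^{1,2}$ are identified with their absolutely continuous representatives. The set of real symmetric $n\times n$ matrices is $\mathbb S^n$, and $\mathsf{Sy}(X)=X+X^\top$. As in [1], $[X_i]_{i=1}^\nu$ is a block column and $[\![X_i]\!]_{i=1}^\nu$ is a block row. The symbols $\oplus$ and $\mathbf{diag}$ form block-diagonal matrices, $\otimes$ is the Kronecker product, $\mathsf O$ is a zero matrix, and $*$ is a block determined by symmetry. Empty blocks are allowed. Unless stated otherwise, $i$ runs over $1,\dots,\nu$.

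## II. Problem Formulation

### *A. Open-Loop LTDS*

Let $0=r_0<r_1<\dots<r_\nu=r$, $\mathcal I_i=[-r_i,-r_{i-1}]$ and $\acute r_i=r_i-r_{i-1}$. Consider

$$
\begin{aligned}
\dot{\boldsymbol x}(t)&=\sum_{i=0}^\nu\big[A_i\boldsymbol x(t-r_i)+B_i\boldsymbol u(t-r_i)\big]+D_1\boldsymbol w(t)\\
&\quad+\sum_{i=1}^\nu\int_{\mathcal I_i}\big[\widetilde A_i(\tau)\boldsymbol x(t+\tau)+\widetilde B_i(\tau)\boldsymbol u(t+\tau)\big]\mathsf d\tau,\\
\boldsymbol z(t)&=\sum_{i=0}^\nu\big[C_i\boldsymbol x(t-r_i)+\mathfrak B_i\boldsymbol u(t-r_i)\big]+D_2\boldsymbol w(t)\\
&\quad+\sum_{i=1}^\nu\int_{\mathcal I_i}\big[\widetilde C_i(\tau)\boldsymbol x(t+\tau)+\widetilde{\mathfrak B}_i(\tau)\boldsymbol u(t+\tau)\big]\mathsf d\tau,
\end{aligned}\tag{1}
$$

where $\boldsymbol x(t)\in\mathbb R^n$, $\boldsymbol u(t)\in\mathbb R^p$, $\boldsymbol z(t)\in\mathbb R^m$, $\boldsymbol w\in\mathscr L^2([t_0,\infty);\mathbb R^q)$, and all kernels are square integrable.

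Write $\mathbf x_t(\tau)=\boldsymbol x(t+\tau)$ for $\tau\in[-r,0]$. The initial condition is $\mathbf x_{t_0}=\boldsymbol\psi\in\mathcal C:=\mathcal C([-r,0];\mathbb R^n)$. Solutions are understood in the sense of Carathéodory [13]: $\boldsymbol x$ is continuous on $[t_0-r,\infty)$, locally absolutely continuous on $[t_0,\infty)$, and satisfies (1) for almost all $t\ge t_0$.

The supply rate function (SRF) is

$$
\mathsf s(\boldsymbol z,\boldsymbol w)=\boldsymbol z^\top\widetilde J^\top J_1^{-1}\widetilde J\boldsymbol z+2\boldsymbol z^\top J_2\boldsymbol w+\boldsymbol w^\top J_3\boldsymbol w,\qquad J_1\prec0,\tag{2}
$$

with $J_1\in\mathbb S^m$, $\widetilde J\in\mathbb R^{m\times m}$, $J_2\in\mathbb R^{m\times q}$ and $J_3\in\mathbb S^q$. As in [1, Theorem 1], a KSD of the kernels is part of the data.

*Assumption 1:* We are given $\boldsymbol f_i\in\mathscr W^{1,2}(\mathcal I_i;\mathbb R^{d_i})$, $\boldsymbol\varphi_i\in\mathscr L^2(\mathcal I_i;\mathbb R^{\delta_i})$ and $\boldsymbol\phi_i\in\mathscr L^2(\mathcal I_i;\mathbb R^{\mu_i})$, with $d_i\ge1$ and $\delta_i,\mu_i\ge0$, and constant matrices $M_i,\widehat A_i,\widehat B_i,\widehat C_i,\widehat{\mathfrak B}_i$ such that

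$$
\boldsymbol h_i=\begin{bmatrix}\boldsymbol\varphi_i\\\boldsymbol f_i\end{bmatrix},\qquad
\boldsymbol g_i=\begin{bmatrix}\boldsymbol\phi_i\\\boldsymbol h_i\end{bmatrix},\qquad
\boldsymbol f_i'=M_i\boldsymbol h_i,\qquad
\int_{\mathcal I_i}\boldsymbol g_i\boldsymbol g_i^\top\mathsf d\tau\succ0,\tag{3}
$$

$$
\begin{aligned}
\widetilde A_i&=\widehat A_i(\boldsymbol g_i\otimes I_n),&\widetilde B_i&=\widehat B_i(\boldsymbol g_i\otimes I_p),\\
\widetilde C_i&=\widehat C_i(\boldsymbol g_i\otimes I_n),&\widetilde{\mathfrak B}_i&=\widehat{\mathfrak B}_i(\boldsymbol g_i\otimes I_p).
\end{aligned}\tag{4}
$$

Put $\varkappa_i=d_i+\delta_i$. Let $d,\varkappa,\mu$ be the sums of the $d_i,\varkappa_i,\mu_i$, and let $\beta=1+\nu+\varkappa+\mu$. The least-squares error of $\boldsymbol\phi_i$ with respect to $\boldsymbol h_i$ is

$$
\boldsymbol\varepsilon_i=\boldsymbol\phi_i-\Gamma_i\mathfrak H_i^{-1}\boldsymbol h_i,\qquad
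\Gamma_i=\int_{\mathcal I_i}\boldsymbol\phi_i\boldsymbol h_i^\top\mathsf d\tau,\qquad
\mathfrak H_i=\int_{\mathcal I_i}\boldsymbol h_i\boldsymbol h_i^\top\mathsf d\tau.\tag{5}
$$

By (3), each $\boldsymbol a\in\{\boldsymbol f_i,\boldsymbol h_i,\boldsymbol\varepsilon_i\}$ has linearly independent entries in $\mathscr L^2$. Its Gram matrix thus has an invertible Cholesky factor $\mathfrak L_{\boldsymbol a}$, and $\widehat{\boldsymbol a}:=\mathfrak L_{\boldsymbol a}^{-1}\boldsymbol a$ has orthonormal entries. Since $\int_{\mathcal I_i}\boldsymbol\varepsilon_i\boldsymbol h_i^\top\mathsf d\tau=\Gamma_i-\Gamma_i=\mathsf O$, *the entries of $\widehat{\boldsymbol h}_i$ and $\widehat{\boldsymbol\varepsilon}_i$ together form an orthonormal family*. The definitions also give

$$
\boldsymbol g_i=T_i\widehat{\boldsymbol h}_i+\widetilde T_i\widehat{\boldsymbol\varepsilon}_i,\qquad
\widehat{\boldsymbol f}_i=U_i\widehat{\boldsymbol h}_i,\qquad
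\widehat{\boldsymbol f}_i'=N_i\widehat{\boldsymbol h}_i,\tag{6}
$$

where

$$
T_i=\begin{bmatrix}\Gamma_i\mathfrak H_i^{-1}\\I_{\varkappa_i}\end{bmatrix}\mathfrak L_{\boldsymbol h_i},\quad
\widetilde T_i=\begin{bmatrix}\mathfrak L_{\boldsymbol\varepsilon_i}\\\mathsf O_{\varkappa_i,\mu_i}\end{bmatrix},\quad
U_i=\mathfrak L_{\boldsymbol f_i}^{-1}\begin{bmatrix}\mathsf O_{d_i,\delta_i}&I_{d_i}\end{bmatrix}\mathfrak L_{\boldsymbol h_i},\quad
N_i=\mathfrak L_{\boldsymbol f_i}^{-1}M_i\mathfrak L_{\boldsymbol h_i}.
$$

### *B. Derivation of Closed-Loop System*

Define $\boldsymbol\chi(t)=[\boldsymbol x(t-r_i)]_{i=1}^\nu$ and

$$
\boldsymbol\xi_i(t)=\int_{\mathcal I_i}\widehat{\boldsymbol h}_i\otimes\mathbf x_t\,\mathsf d\tau,\qquad
\boldsymbol e_i(t)=\int_{\mathcal I_i}\widehat{\boldsymbol\varepsilon}_i\otimes\mathbf x_t\,\mathsf d\tau,\qquad
\boldsymbol\vartheta(t)=\begin{bmatrix}\boldsymbol x(t)\\\boldsymbol\chi(t)\\ [\boldsymbol\xi_i(t)]_{i=1}^\nu\\ [\boldsymbol e_i(t)]_{i=1}^\nu\\\boldsymbol w(t)\end{bmatrix}.\tag{7}
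$$

Substituting $\boldsymbol u=K\boldsymbol x$, (4) and the first relation of (6) into (1) gives the closed-loop system (CLS)

$$
\dot{\boldsymbol x}(t)=\boldsymbol\Omega\boldsymbol\vartheta(t),\qquad\boldsymbol z(t)=\boldsymbol\Sigma\boldsymbol\vartheta(t),\qquad\mathbf x_{t_0}=\boldsymbol\psi.\tag{8}
$$

Here $\boldsymbol\Omega=\boldsymbol\Omega(I_n,K)$ and $\boldsymbol\Sigma=\boldsymbol\Sigma(I_n,K)$, where

$$
\begin{aligned}
\boldsymbol\Omega(X,V)=\Big[\;&[\![A_iX+B_iV]\!]_{i=0}^\nu\quad
[\![\widehat A_i(T_i\otimes X)+\widehat B_i(T_i\otimes V)]\!]_{i=1}^\nu\ \cdots\\
&\cdots\ [\![\widehat A_i(\widetilde T_i\otimes X)+\widehat B_i(\widetilde T_i\otimes V)]\!]_{i=1}^\nu\quad D_1\Big],
\end{aligned}\tag{9}
$$

and $\boldsymbol\Sigma(X,V)$ is the same block row with $C,\mathfrak B,D_2$ in place of $A,B,D_1$. This is the system [1, Eq. (22)].

## III. Controller Synthesis under Dissipativity

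*Definition 1:* The CLS (8) is *dissipative* if there is a continuous functional $\mathsf v:\mathcal C\to[0,\infty)$ with $\mathsf v(\mathbf 0)=0$ such that, along every solution, $t\mapsto\mathsf v(\mathbf x_t)$ is locally absolutely continuous and $\frac{\mathsf d}{\mathsf dt}\mathsf v(\mathbf x_t)\le\mathsf s(\boldsymbol z(t),\boldsymbol w(t))$ almost everywhere. Its origin with $\boldsymbol w\equiv\mathbf 0$ is *globally exponentially stable* if there are $k\ge1$ and $\sigma>0$ such that $|\boldsymbol x(t)|\le k\,\mathrm e^{-\sigma(t-t_0)}\|\boldsymbol\psi\|_\infty$ for all $\boldsymbol\psi\in\mathcal C$ and $t\ge t_0$.

The first property implies both the differential form of dissipativity in [3, Definition 1] and the integral form of Willems [14]. The second implies the same bound for $\|\mathbf x_t\|_\infty$, with $k\,\mathrm e^{\sigma r}$ in place of $k$.

*Theorem 1:* Let Assumption 1 hold. Suppose that $K\in\mathbb R^{p\times n}$, $P=\left[\begin{smallmatrix}P_1&P_2\\ *&P_3\end{smallmatrix}\right]\in\mathbb S^{n+dn}$ with $P_1\in\mathbb S^n$, and $Q_i,R_i\in\mathbb S^n$ satisfy

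$$
\widehat P:=P+\Big[\mathsf O_n\oplus\mathbf{diag}_{i}\,(I_{d_i}\otimes Q_i)\Big]\succ0,\tag{10}
$$

$$
\mathbf Q=\mathbf{diag}_i\,Q_i\succ0,\qquad\mathbf R=\mathbf{diag}_i\,R_i\succ0,\tag{11}
$$

$$
\begin{bmatrix}\boldsymbol\Psi&\boldsymbol\Sigma^\top\widetilde J^\top\\ *&J_1\end{bmatrix}\prec0,\tag{12}
$$

where

$$
\boldsymbol\Psi=\mathsf{Sy}\left(S^\top P\begin{bmatrix}\boldsymbol\Omega\\\widehat{\mathbf M}\end{bmatrix}-\begin{bmatrix}\mathsf O_{\beta n,m}\\J_2^\top\end{bmatrix}\boldsymbol\Sigma\right)+\Xi,\tag{13}
$$

$$
\begin{gathered}
S=\begin{bmatrix}I_n&\mathsf O_{n,\nu n}&\mathsf O_{n,\varkappa n}&\mathsf O_{n,\mu n+q}\\
\mathsf O_{dn,n}&\mathsf O_{dn,\nu n}&(\mathbf{diag}_i\,U_i)\otimes I_n&\mathsf O_{dn,\mu n+q}\end{bmatrix},\qquad
\widehat{\mathbf M}=\begin{bmatrix}\mathbf M\otimes I_n&\mathsf O_{dn,\mu n+q}\end{bmatrix},\\
\mathbf M=\begin{bmatrix}\mathbf{diag}_i\,\widehat{\boldsymbol f}_i(-r_{i-1})&\mathbf 0_d&\mathsf O_{d,\varkappa}\end{bmatrix}
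-\begin{bmatrix}\mathbf 0_d&\mathbf{diag}_i\,\widehat{\boldsymbol f}_i(-r_i)&\mathbf{diag}_i\,N_i\end{bmatrix},
\end{gathered}\tag{14}
$$

$$
\begin{aligned}
\Xi={}&\Big[\mathbf{diag}_i\,(Q_i+\acute r_iR_i)\Big]\oplus\mathsf O_{(1+\varkappa+\mu)n+q}\\
&-\Big[\mathsf O_n\oplus\mathbf Q\oplus\mathbf{diag}_i\,(I_{\varkappa_i}\otimes R_i)\oplus\mathbf{diag}_i\,(I_{\mu_i}\otimes R_i)\oplus J_3\Big].
\end{aligned}\tag{15}
$$

Then the CLS (8) with SRF (2) is dissipative, and its origin with $\boldsymbol w\equiv\mathbf 0$ is globally exponentially stable.

More precisely, let $\boldsymbol\Theta=\boldsymbol\Psi-\boldsymbol\Sigma^\top\widetilde J^\top J_1^{-1}\widetilde J\boldsymbol\Sigma$ and

$$
c_1=\lambda_{\min}\big(\widehat P\oplus\mathbf R\oplus(-\boldsymbol\Theta)\big),\qquad c_2=|P|+\max_i|Q_i+\acute r_iR_i|.\tag{16}
$$

Then $c_1,c_2>0$, and there is a nonnegative continuous quadratic form $\mathsf v$ on $\mathcal C$ such that, almost everywhere along every solution,

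$$
\frac{\mathsf d}{\mathsf dt}\mathsf v(\mathbf x_t)+\frac{c_1}{c_2}\mathsf v(\mathbf x_t)\le\mathsf s(\boldsymbol z(t),\boldsymbol w(t)).\tag{17}
$$

For $\boldsymbol w\equiv\mathbf 0$ and $t\ge t_0$,

$$
|\boldsymbol x(t)|^2\le(1+r)\frac{c_2}{c_1}\,\mathrm e^{-c_1(t-t_0)/c_2}\,\|\boldsymbol\psi\|_\infty^2.\tag{18}
$$

Conditions (10)–(12) are exactly [1, Eqs. (29)–(31)], so the first assertion is [1, Theorem 1].

### *A. Proof of Theorem 1*

We use two standard facts: the Pythagorean identity and a differentiation rule that needs no smoothness of the history.

*Lemma 1:* Let $\boldsymbol a\in\mathscr L^2(\mathcal I_i;\mathbb R^k)$ have orthonormal entries and let $\boldsymbol y\in\mathscr L^2(\mathcal I_i;\mathbb R^n)$. Put $\boldsymbol\zeta=\int_{\mathcal I_i}\boldsymbol a\otimes\boldsymbol y\,\mathsf d\tau$, and define the residual $\boldsymbol\rho=\boldsymbol y-(\boldsymbol a^\top\otimes I_n)\boldsymbol\zeta$. Then, for every $W\in\mathbb S^n$,

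$$
\int_{\mathcal I_i}\boldsymbol y^\top W\boldsymbol y\,\mathsf d\tau=\boldsymbol\zeta^\top(I_k\otimes W)\boldsymbol\zeta+\int_{\mathcal I_i}\boldsymbol\rho^\top W\boldsymbol\rho\,\mathsf d\tau.
$$

*Proof:* With $\boldsymbol\zeta_j=\int a_j\boldsymbol y\,\mathsf d\tau$, we have $\boldsymbol y=\sum_ja_j\boldsymbol\zeta_j+\boldsymbol\rho$ and $\int a_j\boldsymbol\rho\,\mathsf d\tau=\mathbf 0$. When the left side is expanded, all cross terms vanish. ■

*Lemma 2:* Let $a:\mathcal I_i\to\mathbb R$ be absolutely continuous and let $y:[t_0-r,\infty)\to\mathbb R$ be continuous. Then the integral on the left below is continuously differentiable in $t\ge t_0$, and

$$
\frac{\mathsf d}{\mathsf dt}\int_{\mathcal I_i}a(\tau)y(t+\tau)\,\mathsf d\tau=\Big[a(\tau)y(t+\tau)\Big]_{\tau=-r_i}^{\tau=-r_{i-1}}-\int_{\mathcal I_i}a'(\tau)y(t+\tau)\,\mathsf d\tau.
$$

*Proof:* Let $Y$ be a primitive of $y$. Integration by parts turns the integral into $[a(\tau)Y(t+\tau)]_{-r_i}^{-r_{i-1}}-\int_{\mathcal I_i}a'(\tau)Y(t+\tau)\,\mathsf d\tau$. As $Y$ is continuously differentiable and $a'$ is integrable, we may differentiate under the integral sign. ■

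*Proof of Theorem 1:* The matrix $\boldsymbol\Theta$ is the Schur complement of $J_1$ in (12), so $\boldsymbol\Theta\prec0$. With (10) and (11), this gives $c_1,c_2>0$. Take the KF of [2], [4],

$$
\mathsf v(\mathbf x_t)=\boldsymbol\eta^\top P\boldsymbol\eta+\sum_i\int_{\mathcal I_i}\mathbf x_t^\top\big[Q_i+(\tau+r_i)R_i\big]\mathbf x_t\,\mathsf d\tau,\qquad
\boldsymbol\eta=\begin{bmatrix}\boldsymbol x(t)\\\big[\int_{\mathcal I_i}\widehat{\boldsymbol f}_i\otimes\mathbf x_t\,\mathsf d\tau\big]_{i=1}^\nu\end{bmatrix}.\tag{19}
$$

It is a continuous quadratic form on $\mathcal C$, hence also Fréchet differentiable. Let $\mathsf E(\mathbf x_t)=|\boldsymbol x(t)|^2+\|\mathbf x_t\|_2^2$ be the energy of the history.

*Step 1: bounds on $\mathsf v$.* Apply Lemma 1 with $\boldsymbol a=\widehat{\boldsymbol f}_i$ and $\boldsymbol y=\mathbf x_t$. For $W=Q_i$ it gives $\mathsf v\ge\boldsymbol\eta^\top\widehat P\boldsymbol\eta$, because the remaining terms are nonnegative by (11). For $W=I_n$ it gives $|\boldsymbol\eta|^2\le\mathsf E$. Thus, for every history in $\mathcal C$,

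$$
c_1|\boldsymbol x(t)|^2\le\mathsf v(\mathbf x_t)\le c_2\,\mathsf E(\mathbf x_t).\tag{20}
$$

*Step 2: the dissipation identity.* Let $\boldsymbol\rho_i$ be the residual of $\mathbf x_t$ on $\mathcal I_i$ with respect to the orthonormal family $(\widehat{\boldsymbol h}_i,\widehat{\boldsymbol\varepsilon}_i)$. By Lemma 1,

$$
\int_{\mathcal I_i}\mathbf x_t^\top W\mathbf x_t\,\mathsf d\tau=\boldsymbol\xi_i^\top(I_{\varkappa_i}\otimes W)\boldsymbol\xi_i+\boldsymbol e_i^\top(I_{\mu_i}\otimes W)\boldsymbol e_i+\int_{\mathcal I_i}\boldsymbol\rho_i^\top W\boldsymbol\rho_i\,\mathsf d\tau.\tag{21}
$$

Lemma 2, applied entrywise to the integrals in (19), shows that $\mathsf v(\mathbf x_t)$ is locally absolutely continuous along solutions. Together with (6), it gives

$$
\frac{\mathsf d}{\mathsf dt}\int_{\mathcal I_i}\widehat{\boldsymbol f}_i\otimes\mathbf x_t\,\mathsf d\tau=\widehat{\boldsymbol f}_i(-r_{i-1})\otimes\boldsymbol x(t-r_{i-1})-\widehat{\boldsymbol f}_i(-r_i)\otimes\boldsymbol x(t-r_i)-(N_i\otimes I_n)\boldsymbol\xi_i.
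$$

Hence $\dot{\boldsymbol\eta}=\left[\begin{smallmatrix}\boldsymbol\Omega\\\widehat{\mathbf M}\end{smallmatrix}\right]\boldsymbol\vartheta$ almost everywhere, while $\boldsymbol\eta=S\boldsymbol\vartheta$ by (6). Likewise, the derivative of the $i$-th term of the sum in (19) is

$$
\boldsymbol x^\top(t-r_{i-1})(Q_i+\acute r_iR_i)\boldsymbol x(t-r_{i-1})-\boldsymbol x^\top(t-r_i)Q_i\boldsymbol x(t-r_i)-\int_{\mathcal I_i}\mathbf x_t^\top R_i\mathbf x_t\,\mathsf d\tau.
$$

Insert (21) with $W=R_i$, sum over $i$, and compare with (15):

$$
\dot{\mathsf v}=2\boldsymbol\vartheta^\top S^\top P\begin{bmatrix}\boldsymbol\Omega\\\widehat{\mathbf M}\end{bmatrix}\boldsymbol\vartheta+\boldsymbol\vartheta^\top\Xi\boldsymbol\vartheta+\boldsymbol w^\top J_3\boldsymbol w-\sum_i\int_{\mathcal I_i}\boldsymbol\rho_i^\top R_i\boldsymbol\rho_i\,\mathsf d\tau.
$$

Subtracting this from (2), with $\boldsymbol z=\boldsymbol\Sigma\boldsymbol\vartheta$, we obtain almost everywhere

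$$
\boxed{\ \mathsf s-\dot{\mathsf v}=-\boldsymbol\vartheta^\top\boldsymbol\Theta\boldsymbol\vartheta+\sum_i\int_{\mathcal I_i}\boldsymbol\rho_i^\top R_i\boldsymbol\rho_i\,\mathsf d\tau.\ }\tag{22}
$$

*Step 3: both conclusions.* Use (22), then (21) with $W=I_n$, then (20):

$$
\mathsf s-\dot{\mathsf v}\ \ge\ c_1\Big(|\boldsymbol\vartheta|^2+\sum_i\|\boldsymbol\rho_i\|_2^2\Big)\ =\ c_1\big(\mathsf E+|\boldsymbol\chi|^2+|\boldsymbol w|^2\big)\ \ge\ \frac{c_1}{c_2}\mathsf v.\tag{23}
$$

This is (17). Since $\mathsf v\ge0$, the CLS is dissipative.

If $\boldsymbol w\equiv\mathbf 0$, then $\mathsf s\le0$ because $J_1\prec0$. By (17), the locally absolutely continuous function $\mathrm e^{c_1t/c_2}\mathsf v(\mathbf x_t)$ is nonincreasing. Now (20) and $\mathsf E(\boldsymbol\psi)\le(1+r)\|\boldsymbol\psi\|_\infty^2$ give (18). ■

*Remark 1:* The simplification comes from the last term of (22). Applying an integral inequality amounts to deleting that term. What remains cannot dominate any positive multiple of $\mathsf v$: the finitely many linear conditions $\boldsymbol\vartheta=\mathbf 0$ hold for some nonzero histories, and $\mathsf v>0$ for these. A further argument is then needed to obtain decay. The retained term controls exactly these histories, using the hypothesis $\mathbf R\succ0$ that is already present.

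*Remark 2:* The hypothesis $\mathbf Q\succ0$ follows from $\mathbf R\succ0$ and (12). The diagonal block of $\boldsymbol\Psi\prec0$ belonging to $\boldsymbol x(t-r_i)$ is $Q_{i+1}+\acute r_{i+1}R_{i+1}-Q_i$ for $1\le i<\nu$, and $-Q_\nu$ for $i=\nu$. Therefore $Q_1\succ\dots\succ Q_\nu\succ0$.

### *B. Convex Conditions and a Converse*

The proof of Theorem 1 does not use this subsection. For completeness, we first recover [1, Theorem 2] by a congruence, which is the elementary direction of the Projection Lemma used there.

Write the matrix in (12) as $\mathsf{Sy}(\mathbf P^\top\boldsymbol\Pi)+\boldsymbol\Phi$, where

$$
\mathbf P=\begin{bmatrix}P_1&P_2\end{bmatrix}\begin{bmatrix}S&\mathsf O_{n+dn,m}\end{bmatrix},\qquad\boldsymbol\Pi=\begin{bmatrix}\boldsymbol\Omega&\mathsf O_{n,m}\end{bmatrix},
$$

and $\boldsymbol\Phi$ is the matrix in (12) with $\boldsymbol\Omega$ replaced by zero.

*Theorem 2:* Let Assumption 1 hold and let $\alpha_1,\dots,\alpha_\beta\in\mathbb R$. Suppose that $\acute P\in\mathbb S^{n+dn}$ and $\acute Q_i,\acute R_i\in\mathbb S^n$ satisfy (10)–(11), and that $X\in\mathbb S^n$ and $V\in\mathbb R^{p\times n}$ satisfy

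$$
\mathsf{Sy}\left(\begin{bmatrix}I_n\\ [\alpha_jI_n]_{j=1}^\beta\\\mathsf O_{q+m,n}\end{bmatrix}\begin{bmatrix}-X&\acute{\boldsymbol\Pi}\end{bmatrix}\right)+\begin{bmatrix}\mathsf O_n&\acute{\mathbf P}\\ *&\acute{\boldsymbol\Phi}\end{bmatrix}\prec0.\tag{24}
$$

Here $\acute{\mathbf P},\acute{\boldsymbol\Pi},\acute{\boldsymbol\Phi}$ are formed from the accented variables, with $\boldsymbol\Omega(X,V),\boldsymbol\Sigma(X,V)$ in place of $\boldsymbol\Omega,\boldsymbol\Sigma$. Then $X\succ0$. For $K=VX^{-1}$, the CLS (8) with SRF (2) is dissipative, and its origin with $\boldsymbol w\equiv\mathbf 0$ is globally exponentially stable.

*Proof:* The upper left block of (24) is $-2X$, so $X\succ0$. Put $Y_k=I_k\otimes X^{-1}$, $Z=Y_\beta\oplus I_{q+m}$ and

$$
P=Y_{1+d}\acute PY_{1+d},\qquad Q_i=Y_1\acute Q_iY_1,\qquad R_i=Y_1\acute R_iY_1.
$$

These matrices satisfy (10)–(11) by congruence. From (9) and the rule $(F\otimes I_n)Y_k=Y_j(F\otimes I_n)$ for $F\in\mathbb R^{j\times k}$, we get

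$$
\acute{\boldsymbol\Pi}Z=\boldsymbol\Pi,\qquad Y_1\acute{\mathbf P}Z=\mathbf P,\qquad Z\acute{\boldsymbol\Phi}Z=\boldsymbol\Phi.
$$

The matrix $L=\left[\begin{smallmatrix}Y_1\boldsymbol\Pi\\Z\end{smallmatrix}\right]$ has full column rank, and $[\,-X\ \ \acute{\boldsymbol\Pi}\,]L=\mathsf O$. Multiplying (24) by $L^\top$ on the left and $L$ on the right gives $\mathsf{Sy}(\mathbf P^\top\boldsymbol\Pi)+\boldsymbol\Phi\prec0$. This is (12), so Theorem 1 applies. ■

Because (22) is an equality, it also shows that the matrix conditions are exact for strict dissipation of the functional (19). This makes no claim about other functionals.

*Proposition 1:* Let Assumption 1 hold, let $K$ and the symmetric matrices $P,Q_i,R_i$ be arbitrary, and define $\mathsf v$ by (19). Then $\mathbf R\succ0$ and (12) hold if and only if there is $c>0$ such that, almost everywhere along every solution of (8),

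$$
\mathsf s-\dot{\mathsf v}\ge c\big(\mathsf E+|\boldsymbol\chi|^2+|\boldsymbol w|^2\big).\tag{25}
$$

*Proof:* Step 2 used no sign conditions. By (22) and the equality in (23), inequality (25) is equivalent to

$$
-\boldsymbol\vartheta^\top\boldsymbol\Theta\boldsymbol\vartheta+\sum_i\int_{\mathcal I_i}\boldsymbol\rho_i^\top R_i\boldsymbol\rho_i\,\mathsf d\tau\ge c\Big(|\boldsymbol\vartheta|^2+\sum_i\|\boldsymbol\rho_i\|_2^2\Big).\tag{26}
$$

This holds for some $c>0$ if $\mathbf R\succ0$ and $\boldsymbol\Theta\prec0$, and the latter is equivalent to (12).

Conversely, take $\boldsymbol w$ constant near $t_0$. By continuity, (26) holds at $t=t_0$ for every $\boldsymbol\psi\in\mathcal C$ and every value of $\boldsymbol w(t_0)$. The tuples $(\boldsymbol\psi(-r_0),\dots,\boldsymbol\psi(-r_\nu),\boldsymbol\psi)$ are dense in $\mathbb R^{(\nu+1)n}\times\mathscr L^2$. Hence (26) holds for every $\boldsymbol\vartheta$ and, independently, all $\boldsymbol\rho_i$ whose entries are orthogonal to those of $\widehat{\boldsymbol h}_i$ and $\widehat{\boldsymbol\varepsilon}_i$.

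Taking all $\boldsymbol\rho_i=\mathbf 0$ gives $\boldsymbol\Theta\prec0$. Next take $\boldsymbol\vartheta=\mathbf 0$ and a single nonzero residual $\boldsymbol\rho_i=b(\cdot)\mathbf y$, where $\mathbf y\in\mathbb R^n$ and $b$ is a scalar function of unit norm orthogonal to that finite family. This gives $R_i\succeq cI_n$. ■

## IV. An Illustrative Example

Consider the scalar system with an unbounded kernel

$$
\dot x(t)=u(t)+\int_{-1}^0\big(2+\ln|\tau|\big)x(t+\tau)\,\mathsf d\tau+w(t),\qquad z(t)=x(t),
$$

and the SRF $\mathsf s=2w^2-z^2/2$, for which $J_1=-2$, $\widetilde J=1$, $J_2=0$ and $J_3=2$.

Choose $f_1=1$ and $\phi_1=1+\ln|\tau|$, with $\varphi_1$ empty. The functions $f_1$ and $\phi_1$ are already orthonormal on $[-1,0]$. Thus $\boldsymbol\vartheta=[x\ \ \chi\ \ \xi_1\ \ e_1\ \ w]^\top$, and the CLS is $\dot x=Kx+\xi_1+e_1+w$.

For $K=-4$, $P=1\oplus0$, $Q_1=1$ and $R_1=2$, we have $\widehat P=I_2$ and

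$$
-\boldsymbol\vartheta^\top\boldsymbol\Theta\boldsymbol\vartheta=|\boldsymbol\vartheta|^2+\tfrac12x^2+(x-\xi_1)^2+(x-e_1)^2+(x-w)^2.
$$

Theorem 1 applies with $c_1=1$ and $c_2=4$. The $\mathscr L^2$ gain from $w$ to $z$ is therefore at most $2$, and for $w\equiv0$,

$$
|x(t)|^2\le8\,\mathrm e^{-(t-t_0)/4}\|\psi\|_\infty^2.
$$

These constants have not been optimized.

## V. Conclusion

We have proved the KSD-based synthesis theorem of [1] under its original hypotheses from the single identity (22). Keeping the least-squares residual makes the dissipation control the energy of the whole history. Dissipativity and global exponential stability then follow from one scalar inequality, with explicit constants and without a stability theorem for functional differential equations.
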